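\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ls}{\lambda^{(s)}}
\newcommand{\la}{\lambda^{(a)}}

\title{Which Karhunen--Lo\`eve Transforms End in a Perfect Shuffle?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Karhunen--Lo\`eve transform (KLT) of a stationary source splits into a symmetric and an antisymmetric branch, whose outputs must then be merged by variance. In Reznik's factorization for positively correlated AR(1) sources, the merge is a fixed perfect shuffle: at every order the eigenvalues are simple and the parities alternate, with a symmetric mode on top. This paper determines all sources with that property. It holds at all orders up to $N$ if and only if the spectrum is positively correlated with $\cos\omega$ under every nonzero nonnegative cosine-polynomial weight of degree at most $N-2$. The criterion is linear in the autocovariances. Consequently the regular Toeplitz matrices, introduced by Landau to solve the inverse eigenvalue problem, form a convex cone. The property holds at every order if and only if the spectral measure is a nonincreasing, nonconstant density on $(0,\pi)$ plus a possible atom at frequency zero. This is a converse of Trench's interlacing theorem, and it assumes no regularity of the spectrum. The converse is also quantitative: a unit-variance source with the property at all orders up to $N$ lies within Wasserstein distance $O(1/N)$ of a monotone spectrum, and this rate is optimal. Finally, a tone of small power $\varepsilon$ at a fixed frequency in $(0,\pi)$, added to a fixed positively correlated AR(1) source, first breaks the shuffle at order $\Theta(\varepsilon^{-1/2})$.
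\end{abstract}

\section{Introduction}

\subsection{The last factor}

The covariance matrix $\R_N=[r_{|i-j|}]$ of a stationary source is unchanged when time is reversed. Its eigenvectors can therefore be chosen symmetric or antisymmetric~\cite{CantoniButler}, and the Karhunen--Lo\`eve transform (KLT) takes the form
\begin{equation}
\W_N=\boldsymbol{\Pi}_N\bigl(\W^{(s)}\oplus\W^{(a)}\bigr)\B_N .
\label{eq:fold}
\end{equation}
Here $\B_N$ is the sum/difference butterfly, the two middle blocks are the KLTs of the sums and of the differences, and the permutation $\boldsymbol{\Pi}_N$ merges their outputs in order of decreasing variance.

Reznik~\cite{Reznik} recently expressed the two middle blocks of the AR(1) transform through the same transform at half order. In his factorization, $\boldsymbol{\Pi}_N$ is the one factor besides the butterfly that knows nothing about the source. For every order and every correlation coefficient $\rho\in(0,1)$, it is the \emph{perfect shuffle} $\PP_N$, which takes outputs alternately from the two branches and starts with the sums. The discrete cosine transform is wired in the same way. In the extension to AR($p$) sources~\cite{ReznikARp}, the butterfly and the recursion survive, but the permutation is obtained by sorting eigenvalues, separately for each source.

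Which sources keep the shuffle? A sufficient condition is classical. Delsarte and Genin~\cite{DelsarteGenin} studied the even and odd spectra of symmetric Toeplitz matrices, which need not interlace, and Trench~\cite{Trench93} proved that they do interlace when the spectral density is monotone. The same pattern is central to Landau's theorem that any $N$ real numbers are the eigenvalues of a real symmetric Toeplitz matrix~\cite{Landau}. Landau calls such a matrix \emph{regular} if it and all its leading principal submatrices have simple eigenvalues of alternating parity, the largest being even. His proof computes the degree of the eigenvalue map on the regular set.

The regular set is thus defined by comparing roots of characteristic polynomials, and nothing in that definition suggests a simple shape. To our knowledge, no description of it for general $N$, and no converse to Trench's theorem, has been given.

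\subsection{Contribution}

This paper gives both. Let $\mu$ be the spectral measure of the source on $[0,\pi]$, and let $\nu_0=d\omega/\pi$ be that of white noise. The main result (Theorem~\ref{thm:main}) is that $\R_N$ is regular if and only if
\begin{equation}
\int F\,d\nu_0\int F\cos\omega\,d\mu\;>\;\int F\cos\omega\,d\nu_0\int F\,d\mu
\label{eq:intro}
\end{equation}
for every nonzero cosine polynomial $F\ge0$ of degree at most $N-2$. In signal terms, $F$ is the power response of a filter with $N-1$ taps. The condition says that \emph{through every such filter, the source has a larger lag-one correlation coefficient than white noise has}. The theorem holds for all real symmetric Toeplitz matrices, definite or not, and with colored noise in place of $\nu_0$.

Each inequality~\eqref{eq:intro} is linear in $r_0,\dots,r_{N-1}$, so Landau's regular set is an open convex cone. In particular, regularity survives the addition of independent regular sources. It also survives filtering with any bounded, positive, nonincreasing power gain (Corollary~\ref{cor:closure}). These are statements about a fixed finite order. There the regular cone can be strictly larger than the set of matrices generated by monotone spectra, as it already is for $N=4$.

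Letting the order grow yields the converse of Trench's theorem. A source is regular at every order exactly when its spectrum is a nonincreasing, nonconstant density plus a possible atom at zero (Theorem~\ref{thm:all}). Two further results say how soon a violation is seen. A unit-variance source that is regular through order $N$ is within Wasserstein distance $O(1/N)$ of a monotone spectrum, and no better rate is possible (Theorem~\ref{thm:rate}). A tone of power $\varepsilon$ at a fixed interior frequency, on top of a fixed AR(1) source with $\rho\in(0,1)$, is detected at order $\Theta(\varepsilon^{-1/2})$ (Proposition~\ref{prop:tone}).

Section~\ref{sec:prelim} fixes notation and recalls the classical tools. Section~\ref{sec:finite} proves the criterion, and Section~\ref{sec:all} passes to all orders. Section~\ref{sec:short} lists the conditions at short lengths, Section~\ref{sec:rate} contains the quantitative results, and Section~\ref{sec:concl} concludes.

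\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $x=\cos\omega$ and identify measures on $[0,\pi]$ with measures on $[-1,1]$. Frequency zero is the point $x=1$. The Chebyshev polynomials are $T_k(x)=\cos k\omega$. The symbol $\cP_d$ denotes the set of nonzero real polynomials of degree at most $d$ that are nonnegative on $[-1,1]$. The unit mass at $x$ is $\delta_x$, and $\mu(F)$ stands for $\int F\,d\mu$.

A real linear functional $\mu$ on polynomials of degree at most $N-1$ is the same thing as a real symmetric Toeplitz matrix
\[
\R_N(\mu)=[r_{|i-j|}]_{i,j=0}^{N-1},\qquad r_k=\mu(T_k).
\]
For a real stationary source, $\mu$ is a finite positive measure, its spectral measure. For a real vector $\vb=(v_0,\dots,v_{N-1})^{\mathsf T}$, the function $F_{\vb}=\bigl|\sum_kv_ke^{ik\omega}\bigr|^2$ is a polynomial in $x$, and
\begin{equation}
\vb^{\mathsf T}\R_N(\mu)\vb=\mu(F_{\vb}).
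\label{eq:form}
\end{equation}

\subsection{The fold and the two spectra}

Fix a finite positive \emph{reference measure} $\nu$ with infinite support, so that every $\R_N(\nu)$ is positive definite. We consider the eigenproblem
\[
\R_N(\mu)\vb=\lambda\,\R_N(\nu)\vb .
\]
The KLT is the case $\nu=\nu_0$, where $\R_N(\nu_0)$ is the identity. The problem splits over symmetric and antisymmetric vectors. We denote the two lists of eigenvalues by $\ls_1\ge\ls_2\ge\cdots$ and $\la_1\ge\la_2\ge\cdots$.

The pair $(\mu,\nu)$ \emph{alternates at order $N$} if
\begin{equation}
\ls_1>\la_1>\ls_2>\la_2>\cdots .
\label{eq:alt}
\end{equation}
It is \emph{regular through order $N$} if it alternates at each of the orders $2,\dots,N$. When $\nu$ is not mentioned, it is $\nu_0$. In that case~\eqref{eq:alt} says that the spectrum is simple and $\boldsymbol{\Pi}_N=\PP_N$ in~\eqref{eq:fold}, and regularity is Landau's notion.

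The fold has a standard polynomial form. For $\vb$ of definite parity, $e^{-i(N-1)\omega/2}\sum_kv_ke^{ik\omega}$ is a combination of cosines alone or of sines alone. Hence $F_{\vb}=w\,p^2$, where $\vb\mapsto p$ is a linear bijection onto the real polynomials of degree less than $D$, and
\begin{equation}
\begin{array}{c|cc}
 &\text{symmetric}&\text{antisymmetric}\\ \hline
N=2M& w=1+x,\ \ D=M& w=1-x,\ \ D=M\\
N=2M+1& w=1,\ \ D=M+1& w=1-x^2,\ \ D=M .
\end{array}
\label{eq:table}
\end{equation}

\subsection{Three classical facts}

\emph{(i) Inertia.} The number of eigenvalues of a branch that exceed $\lambda$ is the positive index of the quadratic form $p\mapsto(\mu-\lambda\nu)(wp^2)$. The multiplicity of $\lambda$ in that branch is the nullity of the form.

\emph{(ii) The corner entry.} Adding $t$ to $r_{N-1}$ adds $2tv_0v_{N-1}$ to~\eqref{eq:form}. This is $2tv_0^2$ on symmetric vectors and $-2tv_0^2$ on antisymmetric ones. By the min--max principle, each $\ls_k$ is nondecreasing in $t$ and each $\la_k$ is nonincreasing. This deformation was studied by Trench~\cite{Trench90}.

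\emph{(iii) Moments}~\cite{KarlinStudden}. A linear functional on polynomials of degree at most $d$ that is nonnegative on $\cP_d$ is integration against a finite positive measure on $[-1,1]$.

\section{The finite-order criterion}
\label{sec:finite}

For $F$ of degree at most $N-2$, define
\begin{equation}
\Gamma(F)=\nu(F)\,\mu(xF)-\nu(xF)\,\mu(F).
\label{eq:Gamma}
\end{equation}
This is quadratic in $F$ and linear in $\mu$. It does not change when a multiple of $\nu$ is subtracted from $\mu$, or a constant from $x$. So for any real $\lambda$ and $\xi$,
\begin{equation}
\Gamma(F)=\nu(F)\,L(yF)-\nu(yF)\,L(F),\qquad L=\mu-\lambda\nu,\quad y=x-\xi .
\label{eq:shift}
\end{equation}
If $\mu=f\nu$, then
\begin{equation}
\Gamma(F)=\tfrac12\iint(x-x')\bigl(f(x)-f(x')\bigr)F(x)F(x')\,d\nu(x)\,d\nu(x'),
\label{eq:cheb}
\end{equation}
which is the identity behind Chebyshev's inequality for similarly ordered functions.

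We first show that positivity of $\Gamma$ prevents eigenvalues from colliding (Lemma~\ref{lem:suff}). We then determine what the matrix looks like where $\Gamma$ first touches zero (Lemma~\ref{lem:contact}), and which two eigenvalues meet there (Lemma~\ref{lem:inertia}).

\begin{lemma}[Positivity implies alternation]
\label{lem:suff}
If $\Gamma>0$ on $\cP_{N-2}$, then $(\mu,\nu)$ is regular through order $N$.
\end{lemma}

\begin{proof}
Fix $2\le n\le N$, and suppose that $\lambda$ is a multiple eigenvalue at order $n$. Put $L=\mu-\lambda\nu$. The kernel of $\R_n(L)$ contains a vector $\vb\ne0$ with $v_{n-1}=0$, so that $F_{\vb}\in\cP_{n-2}$. With $\vb'=(0,v_0,\dots,v_{n-2})^{\mathsf T}$,
\[
L(F_{\vb})=\vb^{\mathsf T}\R_n(L)\vb=0,\qquad
L(xF_{\vb})=\vb'^{\mathsf T}\R_n(L)\vb=0 .
\]
Then $\Gamma(F_{\vb})=0$ by~\eqref{eq:shift}, a contradiction. Every pair satisfying the hypothesis therefore has simple eigenvalues at order $n$.

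The pair $(x\nu,\nu)$ satisfies the hypothesis for every reference measure, by~\eqref{eq:cheb}. Move $\mu$ linearly to $x\nu$. Then follow the pairs $(x\nu',\nu')$ as $\nu'$ moves linearly from $\nu$ to $\nu_0$. The hypothesis holds along the whole path, so the two lists of eigenvalues move continuously and never meet. At the end, $\R_n(x\nu_0)$ is tridiagonal, with eigenvalues $\cos\frac{\pi m}{n+1}$ and eigenvectors $\bigl(\sin\frac{\pi m(k+1)}{n+1}\bigr)_k$, $m=1,\dots,n$. These vectors are symmetric exactly for odd $m$, which is~\eqref{eq:alt}.
\end{proof}

The next lemma is the heart of the converse.

\begin{lemma}[Points of contact]
\label{lem:contact}
Let $d\ge1$, and let $\mu$ be defined on polynomials of degree at most $d+1$. Suppose that $\Gamma>0$ on $\cP_{d-1}$, that $\Gamma(F)=0$ for some $F\in\cP_d$, and that $\Gamma\ge0$ in a neighborhood of $F$ in $\cP_d$. Then there are a real number $\lambda$, exponents $\alpha,\beta\in\{0,1\}$, and distinct points $x_1,\dots,x_q\in(-1,1)$ such that
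\begin{equation}
\mu-\lambda\nu=\alpha\,m_+\delta_1-\beta\,m_-\delta_{-1}+\sum_{j=1}^qm_j\delta_{x_j}
\label{eq:atoms}
\end{equation}
on polynomials of degree at most $d+1$, with $m_\pm>0$ and all $m_j\ne0$. Moreover, $2q+\alpha+\beta=d$, and $F$ is a positive multiple of
\begin{equation}
F_0=(1-x)^\alpha(1+x)^\beta\prod_{j=1}^q(x-x_j)^2 .
\label{eq:F0}
\end{equation}
\end{lemma}

\begin{proof}
Normalize $\nu(F)=1$, and put $\xi=\nu(xF)\in(-1,1)$ and $\lambda=\mu(F)$. With $L$ and $y$ as in~\eqref{eq:shift}, define $S(G)=L(yG)$. Then
\[
\nu(yF)=0,\qquad L(F)=0,\qquad S(F)=\Gamma(F)=0 .
\]
For $G\in\cP_d$, \eqref{eq:shift} gives $\Gamma(F+\epsilon G)=\epsilon S(G)+O(\epsilon^2)$. Hence $S\ge0$ on $\cP_d$. By fact~(iii), $S$ is integration against a positive measure $\sigma$. Since $S(F)=0$, this measure is carried by the zeros of $F$.

We claim that $\sigma$ has no atom at $\xi$. If it has one, then $\xi$ is an interior zero of $F$, so $F=y^2H$ with $H\in\cP_{d-2}$. The polynomial $H$ vanishes at all other atoms of $\sigma$. There are two cases.

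If $H(\xi)=0$, this zero is at least double, and both $H$ and $H/y$ vanish on the support of $\sigma$. Then $S(H)=0$ and $L(H)=S(H/y)=0$. So $\Gamma(H)=0$, contrary to the hypothesis on $\cP_{d-1}$.

If $H(\xi)>0$, then $S(H)>0$. We move the double zero of $F$, setting $F_\epsilon=(y+\epsilon)^2H\in\cP_d$. Since $yH$ vanishes on the support of $\sigma$,
\[
\begin{aligned}
S(F_\epsilon)&=\epsilon^2S(H), &\qquad L(F_\epsilon)&=2\epsilon S(H)+O(\epsilon^2),\\
\nu(F_\epsilon)&=1+O(\epsilon), &\qquad \nu(yF_\epsilon)&=2\epsilon+O(\epsilon^2).
\end{aligned}
\]
Substituting in~\eqref{eq:shift},
\[
\Gamma(F_\epsilon)=-3\,\epsilon^2S(H)+O(\epsilon^3),
\]
which is negative for small $\epsilon\ne0$. This contradicts the hypothesis near $F$ and proves the claim.

For any $G$ of degree at most $d+1$ we have $L(G)=G(\xi)L(1)+S\bigl((G-G(\xi))/y\bigr)$. By the claim, this means that $L=\sigma/y+m\,\delta_\xi$ for some real $m$. In particular, $L$ is a finitely supported signed measure. An atom at $1$ is positive and an atom at $-1$ is negative, because $-1<\xi<1$. This is~\eqref{eq:atoms}.

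Finally, $0=L(F)=mF(\xi)$, so every atom of $L$ is a zero of $F$. Interior zeros of $F$ have even order, so $F_0$ divides $F$. Since $F_0$ vanishes on the support of $L$, we have $\Gamma(F_0)=0$. The hypothesis on $\cP_{d-1}$ forces $\deg F_0=d$, and $F$ is a positive multiple of $F_0$.
\end{proof}

\begin{lemma}[The colliding pair]
\label{lem:inertia}
In the situation of Lemma~\ref{lem:contact}, let $k$ be the number of positive weights among $m_1,\dots,m_q$. Then, at order $N=d+2$,
\[
\ls_{k+\alpha+1}=\la_{k+1}=\lambda .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:atoms}, the form in fact~(i) is a weighted sum of squares of values of $p$, taken at those atoms where $w\ne0$. We count these atoms using~\eqref{eq:table} and $2q+\alpha+\beta=N-2$.

If $N=2M$, then $\alpha=\beta$ and $q+\alpha=M-1$. Each branch sees $M-1$ atoms. If $N=2M+1$, then $\alpha+\beta=1$ and $q=M-1$. The symmetric branch sees $M$ atoms and the antisymmetric branch sees $M-1$.

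In every case the count is $D-1$. Evaluations at $D-1$ distinct points are linearly independent on polynomials of degree less than $D$. So each form has nullity one, and its positive index is the number of positive atoms that it sees. Both branches see all interior atoms. Only the symmetric branch sees an atom at $1$, and an atom at $-1$ is never positive. The positive indices are therefore $k+\alpha$ and $k$.
\end{proof}

\begin{theorem}[Criterion for regularity]
\label{thm:main}
Let $N\ge2$. Let $\mu$ be a real linear functional on polynomials of degree at most $N-1$, and let $\nu$ be a finite positive measure on $[-1,1]$ with infinite support. Then $(\mu,\nu)$ is regular through order $N$ if and only if
\[
\nu(F)\,\mu(xF)>\nu(xF)\,\mu(F)\qquad\text{for all }F\in\cP_{N-2}.
\]
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:suff}. We prove necessity by induction on $N$. At $N=2$, alternation reads $\mu(1+x)/\nu(1+x)>\mu(1-x)/\nu(1-x)$, which is $\Gamma(1)>0$.

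Let $N\ge3$ and $d=N-2$, and let the pair be regular through order $N$. By induction, $\Gamma>0$ on $\cP_{d-1}$. Write $c(G)$ for the coefficient of $x^d$ in $G$. Suppose that $\Gamma(G_*)\le0$ for some $G_*\in\cP_d$. Then $c(G_*)\ne0$; let $s\in\{1,-1\}$ be its sign.

We change the corner entry until this violation just disappears. Let $\mu_t$ be $\mu$ with $r_{N-1}$ replaced by $r_{N-1}+t$. Since $T_{d+1}$ has leading coefficient $2^d$, the corresponding form is
\[
\Gamma_t(G)=\Gamma(G)+2^{-d}\,t\,c(G)\,\nu(G).
\]
The set
\[
\mathcal K=\{G\in\cP_d:\ \nu(G)=1,\ \ s\,c(G)\ge0,\ \ \Gamma(G)\le0\}
\]
is nonempty and compact, and $c$ does not vanish on it. Let $\tau\ge0$ be the maximum of $-2^d\,\Gamma(G)/|c(G)|$ on $\mathcal K$, attained at $F$. Put $t=s\tau$. Then $\Gamma_t(F)=0$, and $\Gamma_t(G)\ge0$ for every $G\in\cP_d$ with $s\,c(G)\ge0$. These $G$ fill a neighborhood of $F$ in $\cP_d$, because $s\,c(F)>0$. Also $\Gamma_t=\Gamma>0$ on $\cP_{d-1}$.

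Lemmas~\ref{lem:contact} and~\ref{lem:inertia} thus apply to $\mu_t$. Comparing leading coefficients in~\eqref{eq:F0} gives $s=(-1)^\alpha$. We now return from $\mu_t$ to $\mu$, using fact~(ii).

If $\alpha=0$, then $t\ge0$, and $\mu_t$ has $\ls_{k+1}=\la_{k+1}$. Lowering the corner entry gives $\ls_{k+1}\le\la_{k+1}$ for $\mu$.

If $\alpha=1$, then $t\le0$, and $\mu_t$ has $\ls_{k+2}=\la_{k+1}$. Raising the corner entry gives $\ls_{k+2}\ge\la_{k+1}$ for $\mu$.

Both conclusions contradict~\eqref{eq:alt}.
\end{proof}

\begin{corollary}[Convexity and closure properties]
\label{cor:closure}
Fix $N\ge2$.
\begin{enumerate}
\item[(a)] The regular real symmetric Toeplitz matrices of order $N$ form an open convex cone. In particular, a sum of two independent sources, each regular through order $N$, is regular through order $N$.
\item[(b)] A source that is regular through order $N$ remains so after filtering with a power gain that is bounded, positive, and nonincreasing on $[0,\pi]$.
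\item[(c)] Let $\mu_1,\mu_2,\mu_3$ be finite positive measures with infinite support. If $(\mu_1,\mu_2)$ and $(\mu_2,\mu_3)$ are regular through order $N$, then so is $(\mu_1,\mu_3)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The inequalities~\eqref{eq:alt} define an open set, and the criterion is linear in $\mu$. This gives~(a). For a positive measure $\mu$, the inequality $\Gamma(F)>0$ forces $\mu(F)>0$ and can be written
\begin{equation}
\frac{\mu(xF)}{\mu(F)}>\frac{\nu(xF)}{\nu(F)} .
\label{eq:ratio}
\end{equation}
This gives~(c). In~(b), the gain $h$ is nondecreasing in $x$. Chebyshev's inequality for the measure $F\mu$ gives $\mu(xhF)/\mu(hF)\ge\mu(xF)/\mu(F)$, so~\eqref{eq:ratio} persists.
\end{proof}

\begin{remark}[Filter reading]
By the Fej\'er--Riesz theorem, the elements of $\cP_{N-2}$ are the power responses of the nonzero real filters with $N-1$ taps. The two sides of~\eqref{eq:ratio} are then the lag-one correlation coefficients of the filtered source and of the filtered reference.
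\end{remark}

\section{Regularity at every order}
\label{sec:all}

As $N$ grows, the weights $F$ can isolate ever smaller parts of the frequency axis. In the limit, \eqref{eq:ratio} becomes the likelihood-ratio order of probability theory~\cite{Shaked}. The sufficiency half of the next theorem is due to Trench~\cite{Trench93} for monotone densities.

\begin{theorem}[Sources that keep the shuffle]
\label{thm:all}
A real stationary source alternates at every order $N\ge2$ if and only if its spectral measure has the form
\begin{equation}
\mu=c\,\delta_{\{\omega=0\}}+f(\omega)\,\frac{d\omega}{\pi},
\label{eq:monotone}
\end{equation}
with $c\ge0$ and with $f$ nonincreasing and nonconstant on $(0,\pi)$.
\end{theorem}

\begin{proof}
Suppose that~\eqref{eq:monotone} holds, and let $F\in\cP_d$ for some $d$. The density contributes a positive amount to $\Gamma(F)$, by~\eqref{eq:cheb}. The atom contributes $cF(1)\,\nu_0\bigl((1-x)F\bigr)\ge0$. So Theorem~\ref{thm:main} applies at every order.

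Conversely, suppose that the source alternates at every order. Then $\Gamma(F)\ge0$ for every polynomial $F$ that is nonnegative on $[-1,1]$. Put $\eta=\mu+\nu_0$ and $g=d\mu/d\eta$, so that $0\le g\le1$. Replacing $\nu_0$ by $\eta$ does not change~\eqref{eq:Gamma}, and therefore
\begin{equation}
2\Gamma(F)=\iint(x-x')\bigl(g(x)-g(x')\bigr)F(x)F(x')\,d\eta(x)\,d\eta(x').
\label{eq:double}
\end{equation}
The right side is continuous on $L^1(\eta)$. By density, it is nonnegative for all nonnegative $F\in L^1(\eta)$.

Suppose that $(x-x')(g(x)-g(x'))<0$ on a set of positive product measure. Then there are rational numbers $a<b$ and $u<v$ for which both sets
\[
A=\{x\le a,\ g(x)\ge v\},\qquad B=\{x\ge b,\ g(x)\le u\}
\]
have positive measure. Replace them by subsets of positive measure and diameter at most $\epsilon$, and take $F=1_A/\eta(A)+1_B/\eta(B)$. The integral~\eqref{eq:double} is at most $2\epsilon-2(b-a)(v-u)$. This is negative for small $\epsilon$, a contradiction.

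Hence $g$ agrees almost everywhere with a nondecreasing function of $x$, which we again call $g$. The measure $\nu_0=(1-g)\eta$ charges every interval $(a,1]$, so $g<1$ on $[-1,1)$. On that interval $\mu=\frac{g}{1-g}\,\nu_0$. This is~\eqref{eq:monotone} with $f$ nonincreasing in $\omega$. If $f$ were constant, then $\Gamma(1-x)=0$, and the source would not be regular through order $3$.
\end{proof}

\begin{corollary}[Autoregressive sources]
\label{cor:ar}
A stable, nonwhite AR($p$) source with coefficients $a_1,\dots,a_p$ alternates at every order if and only if $\bigl|1-\sum_ka_ke^{ik\omega}\bigr|$ is nondecreasing on $[0,\pi]$. For $p=2$ this condition is
\[
a_1(1-a_2)\ge4|a_2| .
\]
\end{corollary}

\begin{proof}
The spectral density is a constant divided by the square of this modulus. For $p=2$, the square has derivative $-2a_1(1-a_2)-8a_2x$ with respect to $x$, which must be nonpositive on $[-1,1]$.
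\end{proof}

For every other nonwhite AR($p$) source, there is a finite order at which the shuffle fails to sort the variances strictly.

\section{The conditions at short lengths}
\label{sec:short}

We list the regular cones for $N=2,3,4$, with white reference. The variance $r_0$ plays no role, since it only shifts the spectrum. Taking it large makes every example below a covariance matrix.

\medskip
\noindent\textbf{N = 2.}\quad The condition is $r_1>0$.

\medskip
\noindent\textbf{N = 3.}\quad The branch eigenvalues are $r_0-r_2$ and $r_0+\frac12\bigl(r_2\pm\sqrt{r_2^2+8r_1^2}\bigr)$. Regularity is $|r_2|<r_1$. The two faces of this cone are $\Gamma(1\pm x)=\frac12(r_1\pm r_2)=0$.

\medskip
\noindent\textbf{N = 4.}\quad With $r_0=0$, the branch characteristic polynomials are
\[
(\lambda-r_1)(\lambda-r_3)-(r_1+r_2)^2,\qquad
(\lambda+r_1)(\lambda+r_3)-(r_1-r_2)^2 .
\]
Their roots satisfy~\eqref{eq:alt} exactly when $r_1+r_3>0$ and the polynomials are negative at the one point where they agree, $\lambda=-2r_1r_2/(r_1+r_3)$. The second requirement is
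\begin{equation}
(r_1-r_3)\bigl[r_2^2(3r_1+r_3)-r_1(r_1+r_3)^2\bigr]<0 .
\label{eq:four}
\end{equation}
Together with the lower orders, this leaves
\[
|r_3|<r_1,\qquad r_2^2\,(3r_1+r_3)<r_1(r_1+r_3)^2 .
\]
The section $r_1=1$ is a convex triangle with two curved sides.

\medskip
This case shows two limits on what can be claimed at finite order. First, the lower orders are essential to Theorem~\ref{thm:main}. By~\eqref{eq:four}, both points $(r_1,r_2,r_3)=(1,\pm2,\frac32)$ alternate at order $4$, while their midpoint does not.

Second, a regular matrix need not come from a monotone spectrum. For $0\le\theta\le\pi$,
\[
\int_0^\theta(\cos\omega+3\cos3\omega)\,d\omega=4\sin\theta\cos^2\theta\ge0,
\]
so every monotone spectrum has $r_1+3r_3\ge0$. The point $(1,0,-\frac12)$ is regular through order $4$ and violates this inequality. By Theorem~\ref{thm:all}, every source with these three autocovariances loses the shuffle at some higher order.

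\section{How soon the shuffle fails}
\label{sec:rate}

Theorem~\ref{thm:all} does not say at which order a departure from monotonicity becomes visible. To find out, we apply the criterion to localized weights. Throughout this section the reference is $\nu_0$.

Let $m=\lfloor(N-2)/3\rfloor+1$. Let $K(u)$ be the multiple of $\bigl(\sin(mu/2)/\sin(u/2)\bigr)^6$ with integral one over $[-\pi,\pi]$. This is a Jackson kernel of degree at most $N-2$. We use its standard estimates~\cite{DeVoreLorentz}:
\begin{equation}
\int|u|^jK(u)\,du=O(N^{-j})\quad(j=1,2,3),\qquad K(u)\asymp N\quad(|u|\le1/N).
\label{eq:kernel}
\end{equation}
They imply
\[
\kappa\triangleq\int K(u)\cos u\,du=1-O(N^{-2}),\qquad
\gamma\triangleq\int K(u)\,u\sin u\,du\asymp N^{-2}.
\]
The weight $F_\theta=\pi\bigl(K(\omega-\theta)+K(\omega+\theta)\bigr)$ belongs to $\cP_{N-2}$. It has $\nu_0(F_\theta)=1$ and $\nu_0(xF_\theta)=\kappa\cos\theta$. Hence
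\begin{equation}
\Gamma(F_\theta)=\mu\bigl((\cos\omega-\kappa\cos\theta)F_\theta\bigr).
\label{eq:local}
\end{equation}

Let $\cM$ be the set of probability measures of the form~\eqref{eq:monotone} with $f$ nonincreasing, possibly constant. These are the mixtures of the uniform distributions on the intervals $[0,\theta]$, $0\le\theta\le\pi$. The Wasserstein distance of two probability measures on $[0,\pi]$ is
\[
\operatorname{dist}(\mu,\mu')=\sup\{\mu'(\varphi)-\mu(\varphi):\ \varphi\text{ is $1$-Lipschitz in }\omega\}.
\]

\begin{theorem}[Quantitative converse]
\label{thm:rate}
There is an absolute constant $C$ such that every unit-variance source that is regular through order $N$ satisfies $\operatorname{dist}(\mu,\cM)\le C/N$. The rate $1/N$ cannot be improved.
\end{theorem}

\begin{proof}
The set $\cM$ is convex and weakly compact. By the minimax theorem,
\[
\operatorname{dist}(\mu,\cM)=\sup_\varphi\Bigl[\min_{\mu'\in\cM}\mu'(\varphi)-\mu(\varphi)\Bigr].
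\]
Adding a constant to $\varphi$, we may assume that the minimum is zero. Then $\Phi(\theta)=\int_0^\theta\varphi$ is nonnegative on $[0,\pi]$. Also $\varphi$ vanishes somewhere, so $|\varphi|\le\pi$ and $\Phi(\pi)\le\pi^2/2$. We must show that $\mu(\varphi)\ge-C/N$.

We first arrange that $\Phi(\pi)=0$. Choose $\theta_0\in[0,\pi]$ with $(\pi-\theta_0)^2/2=\Phi(\pi)$, and subtract $\max(\omega-\theta_0,0)$ from $\varphi$. This can only lower $\mu(\varphi)$. The new primitive is unchanged on $[0,\theta_0]$, is concave on $[\theta_0,\pi]$, and vanishes at $\pi$. So it is still nonnegative. The new $\varphi$ is $2$-Lipschitz and bounded by $2\pi$.

Extend $\varphi$ to an even, and $\Phi$ to an odd, $2\pi$-periodic function. The function $b(\theta)=\Phi(\theta)\cot\theta$ is Lipschitz, with an absolute constant. Near $0$ this follows from $\Phi(\theta)/\theta=\int_0^1\varphi(s\theta)\,ds$, and the same argument applies near $\pi$.

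By Theorem~\ref{thm:main}, \eqref{eq:local} is positive for every $\theta$. Integrate it over $[0,\pi]$ against the bounded nonnegative function $\Phi(\theta)/(\pi\sin\theta)$. The result is $\mu(\psi)\ge0$, where
\[
\psi(\omega)=\int_{-\pi}^{\pi}\frac{\Phi(\theta)}{\sin\theta}\,(\cos\omega-\kappa\cos\theta)\,K(\omega-\theta)\,d\theta .
\]
Put $u=\omega-\theta$ and use $\cos\omega=\cos\theta\cos u-\sin\theta\sin u$. Then
\[
\psi(\omega)=\int K(u)(\cos u-\kappa)\,b(\omega-u)\,du-\int K(u)\sin u\;\Phi(\omega-u)\,du .
\]
In the first integral we may subtract $b(\omega)$, because $\int K(u)(\cos u-\kappa)\,du=0$. By~\eqref{eq:kernel}, this integral is $O(N^{-3})$. In the second, we substitute $\Phi(\omega-u)=\Phi(\omega)-u\varphi(\omega)+O(u^2)$. Altogether,
\[
\psi=\gamma\varphi+O(N^{-3})
\]
uniformly in $\omega$. Since $\gamma\asymp N^{-2}$, it follows that $\mu(\varphi)\ge-C/N$.

For optimality, fix the spectral measure of a unit-variance AR(1) source with $\rho\in(0,1)$. Let $\mu_N$ be its Gauss quadrature with $n=\lceil N/2\rceil$ nodes. It has the same matrix $\R_N$, so it is regular through order $N$. As $N\to\infty$, $\mu_N$ converges weakly to the AR(1) measure. Its nearest point $\mu'\in\cM$ converges to the same limit, by the first part of the theorem. So for large $N$, $\mu'$ gives $[1,\pi]$ a mass of at least some fixed $c_0>0$. On that interval $\mu'$ has Lebesgue density at most $1$, by monotonicity. Hence a mass of at least $c_0/2$ lies at distance at least $c_0/(4n)$ from the nodes. Testing with the distance to the set of nodes gives $\operatorname{dist}(\mu_N,\mu')\ge c_0^2/(8n)$.
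\end{proof}

A spectral line on a smooth background is detected much earlier than this general bound would suggest.

\begin{proposition}[A tone in an AR(1) source]
\label{prop:tone}
Fix $\rho\in(0,1)$ and $\omega_1\in(0,\pi)$. To the AR(1) source with correlation coefficient $\rho$, add an independent tone of frequency $\omega_1$ and power $\varepsilon$. The first order at which alternation fails is $\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$, with constants depending on $\rho$ and $\omega_1$.
\end{proposition}

\begin{proof}
Here $\mu=f\nu_0+\varepsilon\delta_{x_1}$, with $x_1=\cos\omega_1$ and $f(x)=(1-\rho^2)/(1+\rho^2-2\rho x)$. The derivative $f'$ lies between two positive constants. For $F\in\cP_{N-2}$ with $\nu_0(F)=1$, put $y=x-\nu_0(xF)$ and $V=\nu_0(y^2F)$. By~\eqref{eq:cheb},
\begin{equation}
c_1V\le\Gamma(F)-\varepsilon\,y(x_1)F(x_1)\le c_2V
\label{eq:tone}
\end{equation}
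with positive constants $c_1,c_2$.

We claim that $|y(x_1)|F(x_1)=O(N^2V)$. Every $G\in\cP_N$ satisfies $\max G\le(2N+1)\nu_0(G)$, because its Fourier coefficients are bounded by its mean. Thus $F\le2N+1$ and $y^2F\le(2N+1)V$. If $|y(x_1)|\ge(1-|x_1|)/2$, the second bound proves the claim.

Otherwise $\nu_0(xF)$ is bounded away from $\pm1$, so the set $\{|y|\le h\}$ has $\nu_0$-measure $O(h)$. For $h$ a small multiple of $1/N$, this set carries at most half the mass of $F\nu_0$. Hence $N^2V$ is bounded below, and
\[
|y(x_1)|F(x_1)\le(2N+1)\sqrt V=O(N^2V).
\]
This proves the claim. By~\eqref{eq:tone} and Theorem~\ref{thm:main}, the source is regular through order $N$ whenever $\varepsilon N^2$ is sufficiently small.

In the other direction, take $F=F_\theta$ with $\theta=\omega_1-1/N$ and $N$ large. By~\eqref{eq:kernel}, $V=O(N^{-2})$ and $F(x_1)$ is at least a constant times $N$. Also $y(x_1)=-N^{-1}\sin\omega_1+O(N^{-2})$. So~\eqref{eq:tone} gives $\Gamma(F)\le O(N^{-2})-c_3\varepsilon$ with $c_3>0$. This is negative once $\varepsilon N^2$ is sufficiently large, and then alternation fails at some order not exceeding $N$.
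\end{proof}

\section{Discussion and conclusions}
\label{sec:concl}

The three layers of the AR(1) factorization have three different causes. The butterfly comes from time-reversal symmetry. The low-rank corrections come from the Markov property~\cite{Reznik,ReznikARp}. The perfect shuffle comes from the monotonicity of the spectrum, and Theorem~\ref{thm:all} shows that nothing else can produce it at every order. It is available to sources with long memory, and it is lost by AR(2) sources outside the region of Corollary~\ref{cor:ar}.

At finite order, an interlacing condition on the roots of several characteristic polynomials turns out to be a system of linear inequalities. The reason is Lemma~\ref{lem:contact}. An inequality can first become tight only when the matrix is a multiple of the reference plus a few signed spectral lines, and such a matrix has a double eigenvalue.

Two questions remain. Our hypothesis includes all lower orders, and Section~\ref{sec:short} shows that the finite criterion needs them. We do not know whether alternation at all sufficiently large orders, or only at the powers of two, already forces a monotone spectrum. Also, Landau's theorem provides a regular Toeplitz matrix with any prescribed simple spectrum. The eigenvalue map is now known to have a convex domain, but our argument does not decide whether it is injective there.

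\end{document}
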